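# The Local Rank of a Chance Constraint and Exact Sample Sizes for the Scenario Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of scenarios needed to enforce a convex chance constraint grows with the number of support constraints that it can generate. Schildbach, Fagiano and Morari bounded this number by the 'support rank', the codimension of a linear subspace that the constraint leaves free. Their bound depends on the constraint alone, and it holds whatever the cost and the other constraints may be.

This paper determines the best bound of this kind. It is the 'local rank', the largest number of linearly independent gradients that different scenarios can have at one common point. Points of non-differentiability can be ignored, even if the solution lies at one. The classical beta bound holds with the local rank in place of the decision dimension, without a non-degeneracy assumption. For every constraint function with an uncertain right-hand side, no smaller number is valid. The local rank is a topological dimension if the constraint is semialgebraic or smooth, and it can equal 3 while every convex reformulation has arbitrarily large support rank. Its worst-case value is computed for uncertain linear matrix inequalities. For quadratic stabilization with $m$ uncertain entries in the system matrix it is at most $2m^2$, so the sample size does not depend on the order of the system.

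## 1 Introduction

Many design problems ask for a decision $x\in\mathbb R^d$ of low cost that meets several requirements $f_i(x,\delta)\le 0$ with uncertain data $\delta$. If $\delta$ is random, a common demand is that requirement $i$ should fail with probability at most $\varepsilon_i$. Such *chance constraints* are hard to handle directly, and the distribution of $\delta$ is often known only through samples.

### 1.1 The Scenario Approach

The scenario approach [5] imposes a requirement for $K$ independent samples of $\delta$ and solves the resulting convex program. Campi and Garatti [6] proved that the violation probability $V$ of the solution obeys

$$\Pr{}^K[V>\varepsilon]\le \mathrm B(\varepsilon;d-1,K),\tag{1.1}$$

where

$$\mathrm B(\varepsilon;k-1,K):=\sum_{j=0}^{k-1}\binom Kj\varepsilon^j(1-\varepsilon)^{K-j}=k\binom Kk\int_\varepsilon^1w^{k-1}(1-w)^{K-k}\,\mathrm dw .$$

Thus the sample size grows like $d/\varepsilon$. The dimension enters as a bound on the number of *support constraints*, i.e. the sampled constraints whose removal changes the solution.

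### 1.2 Structural Bounds

Schildbach, Fagiano and Morari [15] considered several chance constraints, each with its own samples. For each of them, they replaced $d$ by its *support rank*, which discounts the directions along which the constraint function is constant. Zhang et al. [19] exploited structure in the uncertainty instead. For $r$ inequalities $P(x)q(\delta)+h(x)+s(\delta)\le0$ with $q(\delta)\in\mathbb R^m$, they obtained the bound $r(m+1)$. Both results rest on Radon's Theorem, and neither implies the other. For matrix inequalities, the learning-theoretic bounds of [8] grow linearly with the number of decision variables.

Passing from such a count to a probability bound requires care. Calafiore [4] recently showed that, in degenerate problems, (1.1) can fail when $d$ is replaced by a bound on the number of scenarios that determine the solution.

### 1.3 Novel Contributions

It is remarked in [15] that the support rank belongs to a single constraint, whereas the actual number of support constraints depends on the whole program. This raises the question addressed here: *what is the smallest number that can replace $d$ in (1.1) for a given constraint, regardless of the program in which it appears?*

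The support rank measures the span of the gradients $\nabla_xf(x,\delta)$ as both $x$ and $\delta$ vary. The answer is obtained by holding $x$ fixed, and it will be called the *local rank* $\lambda$. The results are as follows.

(a) The bound (1.1) holds with $\lambda$ in place of $d$, also for non-smooth and degenerate programs (Theorem 4.1). This contains the bounds of [15] and [19] quoted above.

(b) For each individual constraint function, $\lambda$ cannot be lowered once the right-hand side may be uncertain (Theorem 4.2).

(c) For semialgebraic or $C^\infty$ constraints, $\lambda$ is the topological dimension of the family of functions $f(x,\cdot)$ (Theorem 5.1). In general it cannot be reached by introducing auxiliary variables, nor even by a continuous reparametrization (Propositions 5.2 and 5.3).

(d) The worst-case local rank of an uncertain linear matrix inequality is found, both for general and for low-rank coefficients (Theorem 6.1). In the second case it does not depend on the size of the matrices.

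### 1.4 Organization of the Paper

Section 2 fixes the setting. Section 3 defines the local rank and relates it to support constraints. Section 4 proves the probability bound and its exactness. Section 5 compares the local rank with other notions of dimension, and Section 6 treats matrix inequalities. One topological construction is deferred to the appendix.

## 2 Problem Formulation

The constraint functions $f_1,\dots,f_N$ are defined on $\mathbb D\times\Delta$. The domain $\mathbb D\subset\mathbb R^d$ is compact and convex with non-empty interior, and $\Delta$ carries a probability measure $\Pr$.

**Assumption 2.1 (Regularity).** *Each function $f_i(\cdot,\delta)$ is Lipschitz continuous on $\mathbb D$ and quasi-convex, i.e. its sublevel sets are convex.*

The Lipschitz constant may depend on $\delta$. Finite convex functions on $\mathbb R^d$, as in [15, 19], satisfy this assumption on every such domain.

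Let $\mathbb X\subset\mathbb D$ be compact and convex, possibly with empty interior. Constraint $i$ receives a multi-sample $\omega^{(i)}=\{\delta^{(i,1)},\dots,\delta^{(i,K_i)}\}$, and the scenario program is

$$\min_{x\in\mathbb X}\ c^{\mathrm T}x\qquad\text{s.t.}\quad f_i(x,\delta^{(i,\kappa)})\le0,\qquad \kappa=1,\dots,K_i,\quad i=1,\dots,N.\tag{2.1}$$

Ties are broken lexicographically.

**Assumption 2.2 (Sampling and Feasibility).** *All samples are independent with distribution $\Pr$. For all sample sizes, (2.1) is almost surely feasible.*

The solution is denoted by $x^\star$, and its violation probabilities by $V_i:=\Pr[f_i(x^\star,\delta)>0]$. They are functions of the samples, whose joint law is written $\mathbb P$. As usual in this theory, all events considered are assumed to be measurable. The index $i$ is dropped when only one constraint is discussed.

## 3 Structural Properties of the Constraints

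### 3.1 The Local Rank

Following [15], the *support dimension* $\zeta_i$ is the essential supremum of the number of support constraints generated by $\omega^{(i)}$. The *support rank* $\rho_i$ is the codimension of the largest subspace along which all functions $f_i(\cdot,\delta)$ are constant.

For intuition, consider $f(x,\delta)=\|x\|^2-\delta$, a variant of an example in [19]. Its gradient turns with $x$, so $\rho=d$. At any one point, however, all scenarios push in the same direction, and only the smallest sample matters.

**Definition 3.1 (Local Rank).** *The local rank $\lambda$ of $f$ is the largest $k$ for which there exist $\delta_1,\dots,\delta_k\in\Delta$ and an interior point $\bar x$ of $\mathbb D$ at which the functions $f(\cdot,\delta_j)$ are differentiable with linearly independent gradients.*

All gradients are orthogonal to the unconstrained subspace, so $\lambda\le\rho\le d$. If $\lambda=0$ then $f$ does not depend on $x$, and this case is excluded. Neither $\lambda$ nor $\rho$ changes if $f(x,\delta)\le0$ is replaced by the *shifted constraint* $f(x,\delta)\le b$, with uncertainty $(\delta,b)\in\Delta\times\mathbb R$.

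The following coordinates are used repeatedly. Take $\bar x$ and $\delta_1,\dots,\delta_\lambda$ from Definition 3.1, and let $u_1,\dots,u_\lambda$ be vectors dual to the gradients. Put $x(t):=\bar x+\tau\sum_jt_ju_j$. For every $\gamma>0$ there is a $\tau>0$ such that $x(t)\in\mathbb D$ and

$$\bigl|f(x(t),\delta_j)-f(\bar x,\delta_j)-\tau t_j\bigr|\le\gamma\tau\qquad\forall\,t\in[0,1]^\lambda,\ \ j=1,\dots,\lambda.\tag{3.1}$$

### 3.2 The Local Rank Lemma

For smooth constraints that satisfy a constraint qualification, the number of support constraints can be bounded through the optimality conditions and Carathéodory's Theorem. This does not suffice at a kink, where the subgradients may span far more than $\lambda$ dimensions. The argument below uses a variant of the Poincaré–Miranda Theorem instead.

**Lemma 3.2 (Zeros on a Simplex).** *Let $\Sigma:=\{t\in\mathbb R^k_+\mid\sum_jt_j\le1\}$, and let $H:\Sigma\to\mathbb R^k$ be continuous. Suppose that $H_j(t)<0$ whenever $t_j=0$, and that $\max_jH_j(t)>0$ whenever $\sum_jt_j=1$. Then $H$ has a zero.*

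*Proof.* By Brouwer's Theorem, some $t\in\Sigma$ equals the projection of $t-H(t)$ onto $\Sigma$. Then $-H(t)$ is normal to $\Sigma$ at $t$. This means that $H(t)=u-\mu\mathbf 1$ with

$$u\ge0,\qquad\mu\ge0,\qquad u_jt_j=0,\qquad\mu\Bigl(1-\sum\nolimits_jt_j\Bigr)=0 .$$

If $t_j>0$ then $H_j(t)=-\mu\le0$, and if $t_j=0$ then $H_j(t)<0$. So $H(t)\le0$, which forces $\sum_jt_j<1$ and $\mu=0$. Hence also $H(t)=u\ge0$. $\square$

**Lemma 3.3 (Local Rank).** *Let $g_1\le0,\dots,g_k\le0$ be support constraints of a feasible instance of (2.1). Then $\nabla g_1,\dots,\nabla g_k$ are linearly independent on a subset of $\mathbb D$ of positive Lebesgue measure. In particular, $\zeta_i\le\lambda_i$. The same holds if the cost is replaced by a continuous, strictly convex function.*

*Proof.* Let $x_0$ be the solution, and let $x_j$ be the solution after the removal of $g_j$. Put

$$G:=(g_1,\dots,g_k),\qquad\sigma(t):=x_0+\sum\nolimits_jt_j(x_j-x_0)\quad\text{for }t\in\Sigma .$$

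All of these solutions except $x_j$ satisfy $g_j\le0$. Therefore $g_j(\sigma(t))\le0$ whenever $t_j=0$.

The points that are strictly preferred to $x_0$ form a convex set, which contains $x_1,\dots,x_k$. Every convex combination of $x_1,\dots,x_k$ lies in $\mathbb X$ and satisfies all the remaining sampled constraints, so it must violate one of $g_1,\dots,g_k$. By compactness, there is an $\eta>0$ such that $\max_jg_j(\sigma(t))\ge3\eta$ whenever $\sum_jt_j=1$.

The simplex $\sigma(\Sigma)$ may consist entirely of kinks, so it is perturbed. For $z\in\operatorname{int}\mathbb D$ let $\sigma_z:=(1-\tau)\sigma+\tau z$. Fix $\tau\in(0,1)$ so small that $\|G\circ\sigma_z-G\circ\sigma\|_\infty\le\eta$ for all $z$. Lemma 3.2 applies to $G\circ\sigma_z-y$ for each $y\in(\eta,2\eta)^k$, and thus

$$G(\sigma_z(\Sigma))\supset(\eta,2\eta)^k\qquad\forall\,z\in\operatorname{int}\mathbb D.\tag{3.2}$$

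Suppose that the claim is false. By Rademacher's Theorem, $G$ is then differentiable with rank less than $k$ outside a null set $E$. For each $t$, the set $\{z\mid\sigma_z(t)\in E\}$ is null. By Fubini's Theorem, there is a $z$ such that $\sigma_z(t)\notin E$ for almost every $t$.

For this $z$, the Jacobian determinant of the Lipschitz map $G\circ\sigma_z:\Sigma\to\mathbb R^k$ vanishes almost everywhere. By the area formula [9, 3.2.3] its image is a null set, contradicting (3.2). $\square$

### 3.3 Counting Parameters

The local rank can often be bounded without computing any gradient. Call $y$ a *stable value* of a continuous map into $\mathbb R^k$ if it is attained by all continuous maps that are sufficiently close in the uniform norm.

**Proposition 3.4 (Counting Rule).** *(a) For the scenarios in Definition 3.1, the map $G:=(f(\cdot,\delta_j))_{j=1}^\lambda$ on $\mathbb D$ has a stable value.*

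*(b) Suppose that every function $f(x,\cdot)$ belongs to one of finitely many families $\{\psi(y,\cdot)\mid y\in Y\}$, where $Y\subset\mathbb R^p$ and the functions $\psi(\cdot,\delta)$ of each family are all Lipschitz or all semialgebraic. Then $\lambda\le p$.*

*Proof.* (a) Any continuous $H:[0,1]^\lambda\to\mathbb R^\lambda$ with $\|H(t)-t\|_\infty\le\frac12$ attains the value $\frac12\mathbf 1$, by Brouwer's Theorem applied to $t\mapsto t-H(t)+\frac12\mathbf 1$. By (3.1) with $\gamma=\frac14$, the value $G(\bar x)+\frac\tau2\mathbf 1$ is therefore stable.

(b) A stable value is an interior point of $G(\mathbb D)$. If $p<\lambda$, then $G(\mathbb D)$ lies in a finite union of Lipschitz or semialgebraic images of subsets of $\mathbb R^p$, which is a null set. $\square$

The parameter $y$ may depend on $x$ in any way, even discontinuously.

**Example 3.5.** *(a) Separable Constraints.* Let $f$ be the largest of the $r$ entries of $P(x)q(\delta)+h(x)+s(\delta)$. The choice $y=(P(x),h(x))$ gives $\lambda\le r(m+1)$, which is the bound of [19].

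*(b) Network Design.* Let $x$ be the edge capacities of the complete undirected graph on $n$ nodes. A random demand $b$ is to be routed between random nodes $s$ and $t$, so $f=b-\operatorname{mincut}_x(s,t)$. On the unit cube, the support rank is $\binom n2$. By the Gomory–Hu Theorem [11], all minimum cut values are path minima in one weighted tree on the $n$ nodes. Hence $\lambda\le n-1$.

## 4 Feasibility of the Scenario Solution

### 4.1 The Sampling Theorem

**Theorem 4.1 (Sampling Theorem).** *Let Assumptions 2.1 and 2.2 hold, and let constraint $i$ have local rank $\lambda_i\le K_i$. Then for all $\varepsilon\in(0,1)$,*

$$\mathbb P[V_i>\varepsilon]\le\mathrm B(\varepsilon;\lambda_i-1,K_i).\tag{4.1}$$

In view of [4], this does not follow from $\zeta_i\le\lambda_i$ alone. The additional ingredient is that shifts remove degeneracy while preserving the local rank. The conditioning step below is from [15]. The moment argument and the idea of a random perturbation are from [6], and the completion of a basis by random labels is from [3].

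*Proof.* First, condition on the multi-samples of the other constraints and absorb these constraints into $\mathbb X$. Almost surely, the remaining program satisfies Assumption 2.2. Hence it suffices to treat $N=1$.

Second, replace the cost by a continuous, strictly convex function $J$. Replace the constraint by $f(x,\delta)\le\eta u$, where $\eta>0$ and $u$ is uniform on $[0,1]$ and independent of $\delta$. Call a subset of the samples a *basis* if it is minimal among those that give the same solution as all samples.

Each member of a basis is a support constraint of the program restricted to that basis. By Lemma 3.3, a basis therefore has at most $\lambda$ members. Each member is also active at the solution, since otherwise a short step towards the solution obtained without it would lower the cost of the restricted program.

Suppose that $\mathcal B\ne\mathcal B'$ are both bases. Then some sample $j\in\mathcal B'\setminus\mathcal B$ satisfies $f(x^\star(\mathcal B),\delta_j)=\eta u_j$. This has probability zero, because $u_j$ is independent of the left-hand side. So the basis is almost surely unique.

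Give each sample an independent uniform label. For $n\ge\lambda$ samples, complete the basis to a set of size $\lambda$ by adding the other samples with the largest labels. A fixed set $T$ of $\lambda$ samples is the completed basis if and only if every sample outside $T$ has two properties:

- it is satisfied by $x^\star(T)$;
- its label is smaller than the labels of all members of $T$ outside the basis of $T$.

Let $W$ be the conditional probability, given the samples in $T$, that a new sample lacks one of these properties. Summing over $T$ yields

$$\binom n\lambda\,\mathbb E\bigl[(1-W)^{n-\lambda}\bigr]=1\qquad\forall\,n\ge\lambda .$$

These moments identify the density of $W$ as $\lambda w^{\lambda-1}$ on $[0,1]$. The violation probability of $x^\star(T)$ is at most $W$. Hence the violation probability $V_\eta$ in the perturbed program satisfies

$$\mathbb P[V_\eta>\varepsilon]\le\binom K\lambda\mathbb E\bigl[(1-W)^{K-\lambda}\mathbf 1_{W>\varepsilon}\bigr]=\mathrm B(\varepsilon;\lambda-1,K).$$

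Third, let $\eta\to0$. Every accumulation point of the perturbed solutions $x_\eta$ is feasible for the unperturbed program and costs no more than its solution $x_0$. Therefore $x_\eta\to x_0$. If $f(x_0,\delta)>0$, then $f(x_\eta,\delta)>\eta$ for all small $\eta$. Fatou's Lemma gives $\liminf V_\eta\ge V$, and a second application gives (4.1) for the cost $J$.

Fourth, the original rule successively minimizes $J_0:=c^{\mathrm T}x$ and the coordinate functions $J_1,\dots,J_d$. Suppose that (4.1) holds for every rule that successively minimizes $J_0,\dots,J_{q-1}$ and then a continuous, strictly convex function. This has just been shown for $q=0$.

Apply it to the function $J_q+\gamma J$ and let $\gamma\to0$. The solutions converge to the point that minimizes $J$ among the minimizers of $J_q$. The limit argument of the third step then gives the statement for $q+1$. The case $q=d+1$ is the theorem. $\square$

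### 4.2 Exactness of the Bound

The bounds of [6] and [15] are attained by particular constraints. The next result shows that (4.1) is sharp for every constraint function.

**Theorem 4.2 (Exactness Theorem).** *Let $f$ satisfy Assumption 2.1 and have local rank $\lambda\le K$. Consider all programs (2.1) with the single constraint $f(x,\delta)\le b$, i.e. all $\mathbb X\subset\mathbb D$, all $c$, and all distributions of $(\delta,b)$ that satisfy Assumption 2.2. Over these programs:*

*(a) the largest support dimension is $\lambda$;*

*(b) $\sup\mathbb P[V>\varepsilon]=\mathrm B(\varepsilon;\lambda-1,K)$ for all $0<\varepsilon<1/\lambda$;*

*(c) $\bigl(1-e^{-K/\lambda}\bigr)\frac{\lambda}{K+1}\le\sup\mathbb E[V]\le\frac\lambda{K+1}$.*

*Proof.* The upper bounds follow from Lemma 3.3 and Theorem 4.1.

For the lower bounds, use (3.1) with $\gamma<1/(4\lambda)$. Take $\mathbb X=x([0,1]^\lambda)$, and choose $c$ so that the program maximizes $\sum_jt_j$. A scenario consists of a uniform *type* $j\in\{1,\dots,\lambda\}$ and an independent uniform $U\in[0,1]$, with

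$$\delta=\delta_j,\qquad b=f(\bar x,\delta_j)+\tau(U+\gamma).$$

The point $x(t)$ satisfies this scenario if $t_j\le U$, and it violates it if $t_j>U+2\gamma$.

Let $M_j$ be the smallest sampled $U$ of type $j$, with $M_j=1$ if there is none. Then $t=M$ is feasible, so the solution $t^\star$ obeys

$$\sum\nolimits_jM_j\le\sum\nolimits_jt^\star_j\le\sum\nolimits_jM_j+2\gamma\lambda,\qquad\qquad V\ge\sum\nolimits_j\frac{M_j}\lambda-2\gamma.\tag{4.2}$$

With positive probability, exactly one sample of each type has $U\le\frac14$, and all others have $U\ge\frac34$. Removing one of the former raises $\sum_jM_j$ by at least $\frac12>2\gamma\lambda$. By (4.2), all $\lambda$ of them are support constraints. This proves (a).

For $s\in[0,1/\lambda)^\lambda$,

$$\mathbb P\bigl[M_j/\lambda>s_j\ \ \forall j\bigr]=\Bigl(1-\sum\nolimits_js_j\Bigr)^K .$$

The first $\lambda$ spacings of $K$ uniform points in $[0,1]$ satisfy the same formula, so the two laws agree on this cube. For $\varepsilon'<1/\lambda$, the cube contains the set $\{s\ge0\mid\sum_js_j\le\varepsilon'\}$. It follows that

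$$\mathbb P\Bigl[\sum\nolimits_jM_j/\lambda>\varepsilon'\Bigr]=\mathrm B(\varepsilon';\lambda-1,K).$$

Taking $\varepsilon'=\varepsilon+2\gamma$ and $\gamma\to0$ proves (b). Finally, (c) follows from (4.2) and

$$\mathbb E[M_j]=\int_0^1\Bigl(1-\frac u\lambda\Bigr)^K\mathrm du=\frac\lambda{K+1}\Bigl(1-\bigl(1-\tfrac1\lambda\bigr)^{K+1}\Bigr).\qquad\square$$

**Remark 4.3 (Scope).** The shift $b$ costs nothing if the constraint already has a free additive uncertainty, as in Example 3.5(b), or if it can be absorbed by scaling, as in Section 6. For other constraints with a fixed right-hand side, $\lambda$ is the best bound among those that are invariant under shifts. Equality in (b) is not claimed for $\varepsilon\ge1/\lambda$.

### 4.3 Sample Sizes and Discarding

By the inversion of $\mathrm B$ in [1], Theorem 4.1 guarantees $V_i\le\varepsilon_i$ with confidence $1-\theta_i$ whenever

$$K_i\ge\frac1{\varepsilon_i}\Bigl[\lambda_i-1+\log\frac1{\theta_i}+\sqrt{2(\lambda_i-1)\log\frac1{\theta_i}}\,\Bigr].\tag{4.3}$$

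The discarding argument of [7] carries over as well.

**Corollary 4.4 (Discarding).** *Suppose that $R\le K_i-\lambda_i$ samples of constraint $i$ are removed, and that the final solution almost surely violates all of them. Suppose that any removals from the other constraints are made without reference to $\omega^{(i)}$. Then*

$$\mathbb P[V_i>\varepsilon]\le\binom{R+\lambda_i-1}R\mathrm B(\varepsilon;R+\lambda_i-1,K_i).$$

*Proof.* Condition on the other multi-samples. Let $V'$ be the violation probability obtained from a fixed set of $K-R$ samples. A union bound over the removed set gives the bound $\binom KR\mathbb E[(V')^R\mathbf 1_{V'>\varepsilon}]$. The integrand increases with $V'$, so by Theorem 4.1 this is at most

$$\binom KR\lambda\binom{K-R}\lambda\int_\varepsilon^1w^{R+\lambda-1}(1-w)^{K-R-\lambda}\,\mathrm dw,$$

which equals the stated expression. $\square$

## 5 Local Rank versus Dimension

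### 5.1 Nonlinear Parametrizations

A constraint of support rank $\rho$ depends on $x$ only through a linear map into $\mathbb R^\rho$. More generally, say that $f$ *factors through* a compact metrizable space $Q$ if there is a continuous surjection $\phi:\mathbb D\to Q$ such that $\phi(x)$ determines the function $f(x,\cdot)$. One such space is

$$Q_f:=\{f(x,\cdot)\mid x\in\mathbb D\}\subset\mathbb R^\Delta,$$

with the product topology. It is metrizable, being a continuous Hausdorff image of $\mathbb D$. Below, $\dim$ denotes the covering dimension.

**Theorem 5.1 (Dimension Theorem).** *(a) If $f$ factors through $Q$, then $\lambda\le\dim Q$. (b) If the functions $f(\cdot,\delta)$ are all semialgebraic, or all $C^\infty$ near $\mathbb D$, then $\lambda=\dim Q_f$.*

*Proof.* (a) Write the map of Proposition 3.4(a) as $G=\psi\circ\phi$. Since $\phi$ is a quotient map, $\psi$ is continuous. A stable value of $G$ is also one of $\psi$. A map into $\mathbb R^\lambda$ from a space of dimension less than $\lambda$ has no stable values [13, Ch. VI].

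(b) By compactness, every open cover of $Q_f$ is refined by the preimage of an open cover of $G(\mathbb D)$, for some finite tuple $G=(f(\cdot,\delta_j))_j$. So it suffices to show that $\dim G(\mathbb D)\le\lambda$ for all such tuples.

In the semialgebraic case, $G$ is $C^1$ with rank at most $\lambda$ on a dense, open, semialgebraic set. The image of this set has dimension at most $\lambda$, and so does its closure $G(\mathbb D)$, cf. [2].

In the smooth case, the rank is at most $\lambda$ on all of $\mathbb D$. By Sard's Theorem in the form of [9, 3.4.3], $G(\mathbb D)$ has zero $(\lambda+1)$-dimensional Hausdorff measure. Hence its dimension is at most $\lambda$ [13, Ch. VII]. $\square$

### 5.2 Limits of Reformulation

The constraint $\|x\|^2\le\delta$ acquires support rank $1$ after introducing a variable $y\ge\|x\|^2$. One might therefore suspect that Theorem 4.1 always reduces to [15] by a reformulation. This is not so.

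A *lifting of rank $s$* consists of a convex set $\mathbb Z\subset\mathbb D\times\mathbb R^s$ and convex sets $C_\delta\subset\mathbb R^s$ with the following property. A point $x$ satisfies scenarios $\delta_1,\dots,\delta_k$ if and only if $(x,y)\in\mathbb Z$ for some $y\in\bigcap_jC_{\delta_j}$. Any exact convex reformulation with auxiliary variables and support rank $s$ yields such a lifting, by projecting along the unconstrained subspace.

**Proposition 5.2 (No Lifting).** *For every $s$, there is a piecewise linear convex constraint of local rank $3$ that has no lifting of rank $s$.*

*Proof.* Tancer [16] proved that for every $s$ there is a finite projective plane with the following property. Its lines cannot be assigned convex sets in $\mathbb R^s$ so that a collection of these sets has a common point exactly when the corresponding lines do.

Number the points of this plane by $1,\dots,d$. Let $\Delta$ be its set of lines, let $\mathbb D=[0,1]^d$, and put $f(x,\delta):=\max_{p\notin\delta}x_p$.

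Let $p_1$ and $p_2$ carry the two largest coordinates of $x$, and let $p_3$ carry the largest coordinate off the line $p_1p_2$. Then $f(x,\delta)$ equals $x_{p_1}$ if $p_1\notin\delta$, it equals $x_{p_3}$ if $\delta=p_1p_2$, and it equals $x_{p_2}$ otherwise. Proposition 3.4(b) gives $\lambda\le3$, and any interior point with distinct coordinates shows equality.

Suppose that a lifting of rank $s$ exists. Let $E$ be the convex set of those $y$ for which $(x,y)\in\mathbb Z$ for some $x$ with $\sum_px_p=1$. The sets $C_{\delta_j}\cap E$ have a common point exactly when some such $x$ is supported on $\bigcap_j\delta_j$, that is, when the lines have a common point. This contradicts the choice of the plane. $\square$

Without the hypotheses of Theorem 5.1(b), even arbitrary continuous parametrizations may miss the local rank. The following is proved in the appendix.

**Proposition 5.3 (No Parametrization).** *For every finite $r\ge2$, there is a convex $C^r$ constraint with $\lambda\le5$ that factors through no space of dimension less than $6$.*

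## 6 Example: Uncertain Linear Matrix Inequalities

### 6.1 Problem Statement

Let $A_0(x),\dots,A_m(x)$ be symmetric $n\times n$ matrices that depend affinely on $x$. Consider the constraint

$$\sum_{l=1}^m\delta_lA_l(x)\preceq A_0(x),\qquad\delta\in\mathbb R^m.\tag{6.1}$$

In this section $\delta_l$ denotes a coordinate of $\delta$. The nominal inequality is assumed to hold strictly, i.e. $A_0(x)\succ0$ on $\mathbb D$. Then (6.1) reads $f:=g-1\le0$, where

$$g(x,\delta):=\min\Bigl\{\mu\ge0\ \Big|\ \sum\nolimits_l\delta_lA_l(x)\preceq\mu A_0(x)\Bigr\}$$

is Lipschitz and quasi-convex in $x$.

For $b>0$, the inequality $g(x,\delta)\le b$ is just (6.1) for the scenario $\delta/b$. The proof of Theorem 4.2, applied to $g\ge0$, uses only positive right-hand sides. So that theorem holds for (6.1) itself, with no shift.

### 6.2 The Local Rank of a Matrix Inequality

**Theorem 6.1 (Matrix Inequalities).** *(a) The local rank of (6.1) satisfies*

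$$\lambda\le n+(m-1)\frac{n(n+1)}2 .$$

*(b) If $\operatorname{rank}A_l(x)\le r_l$ on $\mathbb D$, with $r_l\ge1$ for $l=1,\dots,m$, then for any $n$ and $d$*

$$\lambda\le\sum_lr_l+\sum_{l<l'}r_lr_{l'} .$$

*(c) Let $m\ge2$. The bound in (a) is attained for every $n$, and the bound in (b) is attained for every $n\ge\sum_lr_l$.*

For $m=2$, the number in (a) is the dimension of the space of plane curves of degree $n$, in agreement with the Helton–Vinnikov Theorem [12]. The proof below does not use that result.

*Proof.* Put $C_l:=A_0^{-1/2}A_lA_0^{-1/2}$, so that $g$ is the positive part of the largest eigenvalue of $\sum_l\delta_lC_l$. After an orthogonal change of basis, $C_1$ is diagonal. Proposition 3.4(b) now gives (a).

For (b), write $C_l=Z_lJ_lZ_l^{\mathrm T}$, where $Z_l$ has $r_l$ mutually orthogonal, possibly zero, columns and $J_l$ is a diagonal matrix of signs. Let $\Gamma$ be the Gram matrix of the columns of $[Z_1\cdots Z_m]$. The non-zero eigenvalues of $\sum_l\delta_lC_l$ are those of

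$$\operatorname{diag}(\delta_1J_1,\dots,\delta_mJ_m)\,\Gamma .$$

For fixed signs and fixed $\delta$, $g$ is thus a semialgebraic function of $\Gamma$. The diagonal blocks of $\Gamma$ are themselves diagonal, so $\Gamma$ has $\sum_lr_l+\sum_{l<l'}r_lr_{l'}$ free entries. Proposition 3.4(b) gives (b).

Part (c) is proved by perturbing a diagonal inequality, in four steps.

*Step 1: the two instances.* Write $z=(\mu,\delta)$ and $P_x(z):=\mu A_0(x)-\sum_l\delta_lA_l(x)$. In both instances, $\mathbb D$ is a small ball around a point $x^0$ at which

$$P_{x^0}(z)=\operatorname{diag}\bigl(L_1(z),\dots,L_n(z)\bigr),\qquad L_j(z):=\mu-a_j^{\mathrm T}\delta .$$

- For (a), let $A_0=I$ and $x=(A_1,\dots,A_m)$, and let the $a_j$ be distinct unit vectors. Call every pair $j\ne k$ *linked*.
- For (b), it suffices to take $n=\sum_lr_l$, since $A_0$ can be padded by an identity block and the $A_l$ by zeros. Let $r_l$ of the $a_j$ be distinct non-zero points on the $l$-th axis. Keep $A_1,\dots,A_m$ fixed and let $x=A_0$. Call $j,k$ *linked* if $a_j$ and $a_k$ lie on different axes.

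In both cases the linked pairs form a connected graph. For a linked pair, no third $a_i$ lies on the line through $a_j$ and $a_k$. So no third $L_i$ vanishes identically on the $(m-1)$-dimensional subspace $S_{jk}:=\{L_j=L_k=0\}$.

For a direction $\xi$ in the decision space, let $P'_\xi$ be the derivative of $P_x$ along $\xi$. Choose $\xi^0$ so that $E:=P'_{\xi^0}$ has zero diagonal and $E_{jk}\not\equiv0$ on $S_{jk}$ for all linked pairs. This is possible in (a) because $E_{jk}$ may be any linear form in $\delta$. In (b), take $E_{jk}=\mu$.

Put $x^\eta:=x^0+\eta\xi^0$, $P_\eta:=P_{x^\eta}$ and $\chi_\eta:=\det P_\eta$. Call $z\in S_{jk}$ *generic* if $E_{jk}(z)\ne0$ and $L_i(z)\ne0$ for $i\ne j,k$. Such points are dense in $S_{jk}$.

*Step 2: $\chi_\eta$ is irreducible over $\mathbb R$ for small $\eta>0$.* Suppose not. Then along a sequence $\eta\to0$, it is a constant multiple of a product of two homogeneous polynomials that are monic in $\mu$ and have fixed positive degrees. Their roots in $\mu$ are real and uniformly bounded for $\|\delta\|\le1$, so their coefficients are bounded. Along a subsequence, the factors converge to $\prod_{j\in T}L_j$ and $\prod_{k\notin T}L_k$ for some set $T$.

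Pick a linked pair $j\in T$, $k\notin T$, and a generic point $z^0=(\mu^0,\delta^0)\in S_{jk}$. For $\delta$ near $\delta^0$, each factor has exactly one root near $\mu^0$. These two roots are continuous in $\delta$, and they converge uniformly to $a_j^{\mathrm T}\delta$ and $a_k^{\mathrm T}\delta$. The difference of the limits changes sign at $\delta^0$, so the roots coincide at some points $z^\eta\to z^0$.

Since $A_0\succ0$, a double root means that $P_\eta(z^\eta)$ has a kernel of dimension at least two. The kernel therefore contains a unit vector $v$ with $v_k=0$, and any limit of these vectors is $\pm e_j$. Row $k$ of $P_\eta(z^\eta)v=0$ reads $\eta\,(E(z^\eta)v)_k=0$. Dividing by $\eta$ and passing to the limit gives $E_{jk}(z^0)=0$, a contradiction.

*Step 3: directions orthogonal to the gradients.* By Step 2, the discriminant of $\chi_\eta$ in $\mu$ does not vanish identically. Hence the largest root is simple and positive for $\delta$ in a non-empty open set, and there $g$ is smooth. Let $\mathcal N_\eta$ be the space of directions orthogonal to the gradients $\nabla_xg(x^\eta,\delta)$ for all these $\delta$. Its codimension is at most $\lambda$.

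For $\xi\in\mathcal N_\eta$, let $\chi':=\operatorname{tr}(\operatorname{adj}(P_\eta)P'_\xi)$ be the derivative of the determinant along $\xi$. Differentiating $\det P_x(g(x,\delta),\delta)=0$ shows that $\chi'$ and $\chi_\eta$ share a root in $\mu$ for an open set of $\delta$. Their resultant therefore vanishes identically, and by irreducibility $\chi_\eta$ divides $\chi'$.

If the kernel of $P_\eta(z)$ is spanned by $v$, then its adjugate is a non-zero multiple of $vv^{\mathrm T}$. Thus

$$v^{\mathrm T}P'_\xi(z)\,v=0\qquad\text{whenever }\xi\in\mathcal N_\eta\text{ and }\ker P_\eta(z)=\mathbb Rv.\tag{6.2}$$

*Step 4: the limit.* Along a sequence $\eta\to0$, the spaces $\mathcal N_\eta$ have constant dimension and converge to a subspace $\mathcal N$. Let $\xi\in\mathcal N$.

If $z^0$ is a zero of $L_j$ alone, then for fixed $\delta^0$ the simple root $\mu^0$ persists, with a kernel vector tending to $e_j$. By (6.2) and continuity, $(P'_\xi)_{jj}$ vanishes on $\{L_j=0\}$.

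If $z^0$ is generic in $S_{jk}$, then first-order perturbation theory [14, Ch. II] splits the double root into the simple roots $\mu^0\mp\eta E_{jk}(z^0)+O(\eta^2)$. Their kernel vectors tend to $e_j\pm e_k$. Subtracting the two limits of (6.2) shows that $(P'_\xi)_{jk}$ vanishes on $S_{jk}$.

In instance (a), these are $m$ independent conditions on each diagonal entry and $m-1$ on each entry above the diagonal. In instance (b), $P'_\xi=\mu\xi$, so they force all diagonal entries and all linked entries of $\xi$ to vanish. In both cases, the codimension of $\mathcal N$ is at least the stated bound. $\square$

### 6.3 Quadratic Stabilization

Consider a system $\dot s=F(\delta)s+Hu$ of order $n$, where $F(\delta)=F_0+\sum_{l=1}^m\delta_lp_lq_l^{\mathrm T}$. This covers the case of $m$ uncertain entries. The feedback $u=YX^{-1}s$ is stabilizing if $X\succ0$ and

$$F(\delta)X+XF(\delta)^{\mathrm T}+HY+Y^{\mathrm T}H^{\mathrm T}\preceq-I .$$

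Restrict $x=(X,Y)$ to a compact convex domain on which $X\succ0$ and the nominal inequality is strict. The constraint then has the form (6.1), and $A_l=p_lq_l^{\mathrm T}X+Xq_lp_l^{\mathrm T}$ has rank at most $2$. Theorem 6.1(b) gives

$$\lambda\le2m+4\binom m2=2m^2,$$

for every order $n$ and every distribution of $\delta$.

This cannot be improved for $n\ge2m\ge4$. Take $H=I$, let all the vectors $p_l,q_l$ be orthonormal, and work near a point where $X=A_0=I$. Then $A_0$ can be varied freely through $Y$, which reproduces instance (b) above.

In the same problem, the support rank is at least $n(n+1)/2$. Indeed, the gradient of $g$ with respect to $A_0$ is a non-zero multiple of $vv^{\mathrm T}$, where the leading eigenvector $v$ sweeps out an open set of directions as $A_0$ varies. Table 6.1 compares the resulting sample sizes.

| Bound | Case | Rank | Sample size |
|---|---|---:|---:|
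| support rank (at least) | $n=20$ | 210 | 5,977 |
| | $n=50$ | 1,275 | 29,509 |
| | $n=100$ | 5,050 | 108,727 |
| local rank (any $n$) | $m=2$ | 8 | 695 |
| | $m=3$ | 18 | 1,050 |
| | $m=5$ | 50 | 1,993 |

*Table 6.1: Sample sizes from (4.3) for $\varepsilon=5\%$ and $\theta=10^{-6}$.*

## Appendix A: Proof of Proposition 5.3

The construction is the self-similar one of Wenger and Young [18], which was made $C^1$ by Goldstein, Hajłasz and Pankka [10]. Two derivatives are needed here in order to obtain convex functions. They are gained by starting from a suspension class of high degree.

The following facts from homotopy theory are used [17, Chs. I, XIII]. For an odd prime $p$, there is an $\alpha\in\pi_{2p}(S^3)$ all of whose suspensions are non-zero. Moreover, composition on the right with a suspension is additive.

Choose $p$ such that $n:=2p+2>5r$, and let $\beta\in\pi_{n-1}(S^4)$ be the suspension of $\alpha$. Let $\mathbb B\subset\mathbb R^n$ be the closed unit ball. Divide $I:=[0,1]^5$ into $M^5$ equal cubes $I_a$, and let $Y$ be the union of their boundaries.

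*Smoothing.* A continuous map from a compact manifold into $Y$ that is smooth near the boundary is homotopic to a smooth map into $Y$, unchanged near the boundary. To see this, take a smooth, non-decreasing $h:\mathbb R\to[0,1]$ that equals $j/M$ near each point $j/M$, $j=0,\dots,M$. Apply $h_t:=(1-t)\,\mathrm{id}+th$ coordinatewise. Each $h_t$ maps $Y$ into itself, and $h_1$ maps a neighborhood of $Y$ into $Y$. Now approximate the given map smoothly in $\mathbb R^5$, leaving it unchanged on a collar. Then compose with $h_{t(x)}$, where the smooth cutoff $t(x)$ is $0$ near the boundary and $1$ outside the collar.

In particular, the case $M=1$ gives a smooth representative $b:\partial\mathbb B\to\partial I$ of $\beta$.

*The basic map.* The interior of $\mathbb B$ contains $M^5$ disjoint closed balls $\mathbb B_a$ of radius $\varrho=c_nM^{-5/n}$, where $c_n>0$ depends only on $n$. Since $n>5r$, one can fix $M$ such that $M\varrho^r>1$. Let $S_a:\mathbb B\to\mathbb B_a$ and $T_a:I\to I_a$ be the positive homotheties.

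The complex $Y$ is $3$-connected, so by the Hurewicz Theorem $[\partial I]=\sum_a[\partial I_a]$ in $\pi_4(Y)$. Composition with $\beta$ gives $[b]=\sum_a[T_a\circ b]$ in $\pi_{n-1}(Y)$. Hence there is a continuous map

$$H:\mathbb B\setminus\bigcup\nolimits_a\operatorname{int}\mathbb B_a\to Y$$

that equals $b$ on $\partial\mathbb B$ and $T_a\circ b\circ S_a^{-1}$ on $\partial\mathbb B_a$. It may be taken radially constant near each boundary sphere, and then smooth.

*Iteration.* Let $F^0:\mathbb B\to I$ be a smooth extension of $b$ that is radially constant near $\partial\mathbb B$. Define $F^{k+1}:=T_a\circ F^k\circ S_a^{-1}$ on each $\mathbb B_a$, and $F^{k+1}:=H$ elsewhere. These maps are smooth, and

$$\|F^{k+1}-F^k\|_{C^r}\le(M\varrho^r)^{-1}\|F^k-F^{k-1}\|_{C^r}.$$

So they converge to a $C^r$ map $F:\mathbb B\to I$ that extends $b$.

The nested generations of balls intersect in a nowhere dense compact set. Outside this set, $F$ locally takes its values in finitely many hyperplanes, so its derivative has rank at most $4$. By continuity, this rank bound holds everywhere.

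*The constraint.* Let $\Delta:=\{0,\dots,5\}$ and $\mathbb D:=\mathbb B\times[-C,1]$, with constraint functions

$$g_0(x,t):=C\|x\|^2+t,\qquad g_j(x,t):=F_j(x)+g_0(x,t),\quad j=1,\dots,5 .$$

They are convex for large $C$, and their gradients span at most $5$ dimensions at each point. Thus $\lambda\le5$.

The coordinates $(x,g_0)$ identify $\mathbb D':=\{0\le g_0\le1\}$ with $\mathbb B\times[0,1]$. There the map $(F,g_0)$ becomes $F\times\mathrm{id}$. Its restriction $\partial\mathbb D'\to\partial(I\times[0,1])\cong S^5$ is the suspension of $\beta$, so it is not null-homotopic.

Suppose that the constraint factors through $\phi:\mathbb D\to Q$ with $\dim Q\le5$. Then $(F,g_0)=\psi\circ\phi$ for a continuous $\psi$. Every continuous map from a closed subset of such a space $Q$ into $S^5$ extends to $Q$ [13, Ch. VI]. Extend the restriction of $\psi$ to $\phi(\partial\mathbb D')$ and compose it with $\phi$. This extends the boundary map over the ball $\mathbb D'$ with values in $S^5$, a contradiction. $\square$
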